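# Unknown Permutations in Learning Non-regular Language Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fernau and Sempere showed that learnability from positive data passes from a language family $\mathcal L$ to $\Psi(\mathcal L)$ if the learner is given the family of permutations $\Psi$. We obtain transfer theorems in which $\Psi$ is not given. (1) If an indexed family $\mathcal L$ has finite elasticity, then a single learner identifies $\Psi(L)$ for all $L\in\mathcal L$ and all polynomial-time computable $\Psi$. This follows from a criterion which also covers known permutations, and which is exact for polynomial space. (2) For $k$-testable languages and control sets, and for unknown Presburger-definable $\Psi$, polynomial time and polynomial data suffice. We also show that the hypotheses of these results cannot simply be dropped.

**Keywords:** Formal languages, permutations, control sets, finite elasticity, learning from positive data.

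## 1 Introduction

This paper is about learning a language whose words have been rearranged by a rule that the learner does not know. Its starting point is the transfer theorem of Fernau and Sempere [9, Theorem 4]. That theorem says that if $\mathcal L$ is identifiable from positive data in polynomial time, then so is $\Psi(\mathcal L)$, for each fixed uniformly polynomial-time computable family of permutations $\Psi$. Their learner applies $\Psi^{-1}$ to every example, so the non-regular structure of the target has to be supplied in advance. We show that it can be learned from the examples.

We use Gold's model [11] in the following form.

- A *text* for a nonempty language $M$ is an infinite sequence whose set of members is $M$.
- A learner *identifies* $M$ if, on the initial segments of every text for $M$, its outputs are eventually constant and describe exactly $M$.
- It works in *polynomial time* if each output is computed in time polynomial in the size of the input. A word $w$ has size $|w|+1$.
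- A *characteristic sample* for $M$ is a finite set $C\subseteq M$ such that the output describes $M$ whenever the set $S$ of input words satisfies $C\subseteq S\subseteq M$.

Polynomial time is the efficiency requirement of [9]. As Pitt [19] observed, it can be met by postponing work. Following de la Higuera [13], we therefore also ask for *polynomial data*, that is, for characteristic samples of polynomial size.

The closest earlier results are of two kinds.

- Reductions through a *given* transformation include the control set results of Takada [24], Mäkinen [16], Fernau [8], and Sempere and García [21], and the general reduction technique of Tantini, de la Higuera and Janodet [25]. Kobayashi and Yokomori [15] study homomorphic images of identifiable families.
- Finite elasticity is a sufficient condition for identifiability. It is preserved by finite unions [17,27], by inverse images under finite-valued relations (Kanazawa [14]), and by monotone continuous maps (Akama [1]). This handles a permutation family drawn from a *finite* list. With infinitely many candidates, finite elasticity can fail even if $\mathcal L$ consists of one language (Remark 8).

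We prove two main results. Theorem 6 is a transfer theorem for a learner with full, partial or no knowledge of $\Psi$. With full knowledge, it is the theorem of [9] for indexed families. With no knowledge, it still applies to every indexed family of finite elasticity.

Theorem 18 achieves polynomial time *and* data for a class which contains the $k$-testable languages, the running example of [9]. Here $\Psi$ is an unknown Presburger-definable family. This includes the permutations that come from the linear and parallel grammars of [9], and the degree of the polynomials does not depend on the order of the grammar. To our knowledge, neither result was known for an infinite set of candidate permutation families.

## 2 Formal Language Definitions

Notations: $\Sigma$ is a finite alphabet and $\Sigma^{<k}$ is the set of words shorter than $k$. The $j$th letter of $w$ is $w_j$. We put $L[n]=L\cap\Sigma^n$ and call $c_L(n)=|L[n]|$ the *census* of $L$. A DFA is a deterministic finite automaton, possibly with undefined transitions.

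**Definition 1.** An *indexed family* is a sequence $L_0,L_1,\dots$ of nonempty languages such that "$w\in L_j$" is decidable from $w$ and $j$. Learners for it output indices. A family has *finite elasticity* if there are no infinite sequences of words $u_0,u_1,\dots$ and members $K_1,K_2,\dots$ such that $u_0,\dots,u_{i-1}\in K_i$ and $u_i\notin K_i$ for all $i\ge1$.

We need two published results.

**Theorem 2.**

1. (Angluin [2]) *An indexed family is identifiable iff there is a procedure which, given $j$, enumerates a finite set $T_j\subseteq L_j$ such that no $i$ satisfies $T_j\subseteq L_i\subsetneq L_j$.*
2. (Wright [27]; Motoki, Shinohara and Wright [17]) *Every indexed family of finite elasticity is identifiable.*

The sets $T_j$ are called *tell-tales*. Our main examples are those of [9].

**Definition 3.** The family $k$-TLSS of *$k$-testable languages in the strict sense* (see [10]) consists of the languages $(I\Sigma^*\cap\Sigma^*F)\setminus\Sigma^*T\Sigma^*$ with $I,F\subseteq\Sigma^{<k}$ and $T\subseteq\Sigma^k$.

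Cut a word into blocks of length $r$, followed by one possibly empty block of length less than $r$. The sequence of blocks is its *control word*. A language belongs to $\mathrm{CONTROL}(\mathcal G_{0,r},\ell\text{-TLSS})$ if it consists of the words whose control words lie in some $\ell$-TLSS language over the alphabet of blocks.

## 3 Unknown Permutation Families for Learning from Positive Data

A *family of permutations* $\Psi=(\psi_n)$ contains one permutation $\psi_n$ of $\{1,\dots,n\}$ for each $n\ge1$. It fixes the empty word and acts on words of length $n$ by
$$\Psi(v)=v_{\psi_n(1)}\cdots v_{\psi_n(n)}.$$

**Example 4.** Let $\psi_n(j)=2j-1$ if $2j\le n+1$, and $\psi_n(j)=2(n-j+1)$ otherwise. This is the family used for even linear languages in [9, Example 3]. It maps $v$ to $v_1v_3v_5\cdots v_4v_2$, and hence maps $(ab)^*c$ to $\{a^mcb^m\mid m\ge0\}$.

In this section, $\Sigma$ is fixed. We can allow any *scrambling*, by which we mean a length-preserving bijection of $\Sigma^*$. A list $\mathcal P=(\Psi_0,\Psi_1,\dots)$ of scramblings is *effective* if $\Psi_i(w)$ is computable from $i$ and $w$. If $\mathcal L$ is an indexed family, then so is
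$$\mathcal P(\mathcal L)=\{\Psi(L)\mid\Psi\in\mathcal P,\ L\in\mathcal L\}.$$

The families of permutations whose table for $\psi_n$ is computable in time polynomial in $n$ form an effective list $\mathcal P_{\rm time}$. To see this, enumerate clocked machines and replace each output which is not a permutation by the identity. This list contains all families admitted in [9]. Polynomial space gives an effective list $\mathcal P_{\rm space}$ in the same way.

We describe what the learner knows by a computable scrambling $\Theta$ and a computable sequence $G=(G_n)$, where $G_n$ is a group of bijections of $\Sigma^n$. A scrambling is *admissible* if it equals $\Theta\circ\Gamma$, where $\Gamma$ acts on each $\Sigma^n$ as an element of $G_n$. Trivial groups mean that the scrambling is known. Full symmetric groups mean that nothing is known about it.

**Definition 5.** The *shadow* of a language $L$ is
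$$\mathrm{sh}(L)=\{g(X)\mid n\ge0,\ \emptyset\ne X\subseteq L[n],\ g\in G_n\}.$$

We code finite sets as words. The shadows of an indexed family $\mathcal L$ then form an indexed family $\mathrm{sh}(\mathcal L)$.

**Theorem 6.** *Let $\mathcal L$ be an indexed family and $\mathcal P$ an effective list of admissible scramblings.*

1. *If $\mathrm{sh}(\mathcal L)$ is identifiable, then $\mathcal P(\mathcal L)$ is identifiable in polynomial time.*
2. *If $\mathcal L$ has finite elasticity, then $\mathrm{sh}(\mathcal L)$ is identifiable, whatever $G$ is.*
3. *Let $\Theta$ be the identity, let $G_n$ consist of all permutations of positions, and let every member of $\mathcal L$ be in PSPACE. Then $\mathcal P_{\rm space}(\mathcal L)$ is identifiable iff $\mathrm{sh}(\mathcal L)$ is.*

*Proof.* 1. Let $M=\Theta(\Gamma(L))$ be the target, and let $S_t$ be the set of words received up to step $t$. Since each $G_n$ is a group, $\mathrm{sh}(\Theta^{-1}(M))=\mathrm{sh}(L)$. Listing the finite set $\mathrm{sh}(\Theta^{-1}(S_t))$ at step $t$ therefore produces a text for $\mathrm{sh}(L)$. Give this text to the learner for $\mathrm{sh}(\mathcal L)$, and let $j_t$ be its current index.

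The shadow determines the census: $c_L(n)$ is the largest size of a subset of $\Sigma^n$ that belongs to $\mathrm{sh}(L)$, or $0$ if there is none. Hence $L_{j_t}$ has census $c_L=c_M$ for all large $t$.

Let $M_0,M_1,\dots$ be the indexing of $\mathcal P(\mathcal L)$. At step $t$, output the least $i\le t$ such that $S_t\subseteq M_i$ and the censuses of $M_i$ and $L_{j_t}$ agree up to length $t$. Output $0$ if there is no such $i$.

If $M\not\subseteq M_i$, then $i$ fails the first test for all large $t$. If $M\subsetneq M_i$, then $c_M\ne c_{M_i}$, so $i$ fails the second test for all large $t$. The least index of $M$ passes both tests for all large $t$. Thus the outputs converge to that index.

Polynomial time is obtained by Pitt's method [19]. On an input of size $\sigma$, run the above learner on the successive initial segments of the input for $\sigma$ steps in total. Return the last completed output, or $0$ if there is none. Every initial segment is eventually processed, so the limit is unchanged.

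2\. By Theorem 2, it suffices to show that $\mathrm{sh}(\mathcal L)$ has finite elasticity. This is an instance of Akama's preservation theorem [1]; we include a direct argument.

Suppose that $X_m\in\mathrm{sh}(K_i)$ for $m<i$ and $X_i\notin\mathrm{sh}(K_i)$, where $K_i\in\mathcal L$ for all $i\ge1$. Each $X_m$ has finitely many images under its group, and each $K_i$ with $i>m$ contains one of them. By the pigeonhole principle, we can successively choose images $Y_m$ of $X_m$ and infinite sets $I_0\supseteq I_1\supseteq\cdots$ such that $i>m$ and $Y_m\subseteq K_i$ for all $i\in I_m$.

Put $i_0=1$ and choose $i_{r+1}\in I_{i_r}$. Since $X_{i_r}\notin\mathrm{sh}(K_{i_r})$, there is a word $u_r\in Y_{i_r}\setminus K_{i_r}$. For $r'>r$ we have $i_{r'}\in I_{i_r}$, and so $u_r\in K_{i_{r'}}$. This contradicts the finite elasticity of $\mathcal L$.

3\. One direction is part 1. For the other, Theorem 2 provides uniformly enumerable tell-tales $T_j$ for the languages $L_j$ within $\mathcal P_{\rm space}(\mathcal L)$. We claim that the sets $T'_j=\{L_j[|w|]\mid w\in T_j\}$ are tell-tales for the shadows.

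Suppose that $T'_j\subseteq\mathrm{sh}(L_i)\subseteq\mathrm{sh}(L_j)$. By the second inclusion, for each $n$ some permutation of positions maps $L_i[n]$ into $L_j[n]$. The lexicographically first one can be found in polynomial space. This gives $\Psi\in\mathcal P_{\rm space}$ with $\Psi(L_i)\subseteq L_j$.

By the first inclusion, $c_{L_j}(|w|)\le c_{L_i}(|w|)$ for $w\in T_j$. So $\Psi(L_i)$ and $L_j$ agree at these lengths, and $T_j\subseteq\Psi(L_i)$. Hence $\Psi(L_i)=L_j$, and the two shadows are equal. Now apply Theorem 2. □

If all $G_n$ are trivial, texts for $L$ and for $\mathrm{sh}(L)$ can be converted into each other. Part 1 is then [9, Theorem 4] for indexed families. At the other extreme, we obtain:

**Corollary 7.** *Let $\mathcal L$ be an indexed family of finite elasticity. A single polynomial-time learner identifies $\Psi(L)$ for every $L\in\mathcal L$ and every uniformly polynomial-time computable family of permutations $\Psi$. The same holds for any effective list of scramblings.*

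This applies to every finite family of nonempty recursive languages. It also applies to unions of a bounded number of nonerasing pattern languages [27], and to context-sensitive grammars with a bounded number of rules [22].

*Remark 8.* The family that is learned need not have finite elasticity. Let $\Psi_i$ reverse the words of length $i+2$ and fix all others. Then $\Psi_i(a^*b)$ contains $ab,\dots,a^ib$ but not $a^{i+1}b$. This is why the preservation theorem is applied to the shadows.

Theorem 6 gives no bound on the amount of data. We turn to this next.

## 4 Window Languages for Learning from Polynomial Data

From now on, $k\ge1$ is fixed, and the degrees of polynomials may depend on $k$. The alphabet is no longer fixed. Letters come from a countable supply and have unit size.

### 4.1 Heights and Windows

**Definition 9.** Let $p,q\ge1$. The *$(p,q)$-type* of $x\in\mathbb Z^d$ consists of

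- the residues of the coordinates of $x$ modulo $q$, and
- the signs (negative, zero or positive) of all forms $a\cdot x+b$ whose coefficients $a_1,\dots,a_d,b$ are integers in $[-p,p]$.

The points of one type form a *$(p,q)$-cell*. A set has *height at most $p$* if it is a union of $(p,q)$-cells with $q\le p$, where $q$ may vary from cell to cell. The height of $\Psi$ is that of its graph $\{(n,j,\psi_n(j))\mid1\le j\le n\}$.

If $p'\le p$ and $q'$ divides $q$, then the $(p,q)$-type of a point determines the $(p',q')$-type of each of its subtuples. In particular, a bound on the height may always be increased.

By quantifier elimination, the sets of finite height are exactly those definable in Presburger arithmetic. So the families of finite height are closed under inversion, and under the composition and piecewise mixture operations of [9].

**Example 10.** The family of Example 4 has height at most $2$.

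Consider next an even one-sided linear parallel grammar of order $m$ [9, Definition 16]. It generates a word of length $n=mz+\rho$, with $0\le\rho<m$, in $z$ rounds, and then adds $\rho$ letters. Component $t$ writes the $i$th generated letter in round $x$, where $i=m(x-1)+t$. Depending on the direction of the component, this letter ends up at position
$$j=(t-1)z+x\qquad\text{or}\qquad j=tz+1-x,$$
with $\rho$ added in the second case if $t=m$. The last $\rho$ letters have $j=i$ or $j=i-z$.

The residues of $n$ and $i$ modulo $m$ determine $\rho$ and $t$. After multiplication by $m$, the equations become linear in $n,j,i$, with coefficients of absolute value at most $2m^2$. So all $2^m$ direction vectors give families of height at most $2m^2$.

Finally, each point of $[1,p]^3$ is a $(p,1)$-cell. Hence every family which is the identity for $n>p$ has height at most $p$. There are thus at least $p!$ families of height at most $p$, too many to try one by one.

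**Definition 11.** A language $L\subseteq\Sigma^*$ is a *$(k,p,s)$-window language* if it is accepted by a DFA with at most $s$ states, and there are sets $B_u\subseteq\mathbb Z^2$, for $u\in\Sigma^k$, of height at most $p$ with the following property. A word $v$ of length $n\ge k$ is in $L$ iff
$$(n,i)\notin B_{v_i\cdots v_{i+k-1}}\qquad\text{for all }1\le i\le n-k+1.$$

Thus $B_u$ specifies where the factor $u$ is forbidden.

**Example 12.** Every language in $k$-TLSS is a $(k,k,s)$-window language with $s=(|\Sigma|+2)^k$. Forbid $u$ everywhere if $u\in T$, at $i=1$ if $u$ has no prefix in $I$, and at $i=n-k+1$ if $u$ has no suffix in $F$. A DFA only has to remember the last $k-1$ letters.

The same holds for $\mathrm{CONTROL}(\mathcal G_{0,r},\ell\text{-TLSS})$ with $k=r\ell$. The prefix of the control word is tested at $i=1$. Factors of $\ell$ full blocks are tested at $i\equiv1\pmod r$. The last $\ell$ blocks are tested at $i=n-k+1$, where $n\bmod r$ determines their boundaries. A DFA remembers the last $\ell-1$ full blocks and the current incomplete one.

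### 4.2 Counting Words in an Unknown Order

Our learner will use the census to recognize when it has seen enough words of a given length. It must therefore count an exponentially large set from a small subset, without knowing which positions are neighbours.

Recovering a relation from its projections was studied by Dechter and Pearl [7]. Our procedure is modelled on the dynamic programming over separators of Arnborg, Corneil and Proskurowski [4], which Narasimhan and Bilmes [18] used for learning graphical models. It builds a decomposable circuit, on which counting is easy (see Darwiche [6]). The probabilities used in [18] are not available from a text, and we also need a guarantee when the sample is incomplete.

A *relation* $Q$ on a finite set $V$ of variables is a nonempty set of maps $V\to\Sigma$. Words of length $n$ are maps on $\{1,\dots,n\}$. We use the following notions.

- $Q|_Y$ is the set of restrictions of members of $Q$ to $Y\subseteq V$.
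- The *$d$-profile* of $Q$ is the union of all $Q|_Y$ with $|Y|\le d$. The empty set of maps has empty profile.
- For $\alpha\in Q|_X$, the relation $Q/\alpha$ on $V\setminus X$ consists of the completions of $\alpha$ to members of $Q$.
- $Q$ is *$k$-ary* if it is defined by constraints on at most $k$ variables each. Equivalently, $Q$ contains every map all of whose restrictions to at most $k$ variables lie in its $k$-profile.
- $Q$ is a *$k$-chain* if, for some ordering of $V$, it is defined by constraints on at most $k$ consecutive variables each.
- $A\subseteq V$ is a *split* of $Q$ if $Q=Q|_A\times Q|_{V\setminus A}$.

If $L$ is a $(k,p,s)$-window language, then every nonempty $\Psi(L)[n]$ is a $k$-chain. For $n<k$, a single constraint suffices.

**Lemma 13.**

1. *The splits of $Q$ form a Boolean algebra. The restrictions of $Q$ to its atoms, called the* prime factors, *have product $Q$. The prime factors of $Q_1\times Q_2$ are those of $Q_1$ together with those of $Q_2$.*
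2. *Join two variables if they lie in one atom of some $Q|_Y$ with $|Y|\le k$. Call the connected components of this graph the* components *of $Q$. If $Q$ is $k$-ary, then its components are its atoms, and all relations $Q/\alpha$ and all prime factors of $Q$ are $k$-ary.*

*Proof.* 1. Let $f_Ag$ be the map which agrees with $f$ on $A$ and with $g$ elsewhere. Then $A$ is a split iff $f_Ag\in Q$ for all $f,g\in Q$. This condition is preserved by complement. It is preserved by intersection because $f_{A\cap B}\,g=(f_Ag)_B\,g$. Splitting off one atom at a time gives the product. The variables of $Q_1$ form a split of $Q_1\times Q_2$, and a subset of them is a split of $Q_1\times Q_2$ iff it is a split of $Q_1$. The same holds for $Q_2$.

2\. If $Q$ is $k$-ary, then $f_Ag\in Q$ can be tested on sets of at most $k$ variables. So $A$ is a split of $Q$ iff $A\cap Y$ is a split of $Q|_Y$ for all $|Y|\le k$. This says that $A$ is a union of components. Substituting $\alpha$ into the constraints shows that $Q/\alpha$ is $k$-ary. Every prime factor has this form, with $\alpha$ assigning all the other variables. □

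The components of any relation can be computed from its $k$-profile in polynomial time.

The following procedure computes a number $\gamma(R)$ from an explicitly listed set $R\subseteq\Sigma^n$. We put $\gamma(\emptyset)=0$. All choices are made in a fixed order.

1. Form all *entries* $E=(\alpha,C)$, where $\alpha$ is in the $(k-1)$-profile of $R$ and $C$ is a component of $R/\alpha$. Put $F_E=(R/\alpha)|_C$.
2. Process the entries by increasing $|C|$. Call $E$ *resolved* if some $x\in C$ has the following property. For every value $a$ that $x$ takes in $F_E$, and every component $C'$ of $F_E/(x\mapsto a)$, there is a resolved entry $E(a,C')$ with variable set $C'$ such that $F_{E(a,C')}$ and $(F_E/(x\mapsto a))|_{C'}$ have the same $k$-profile. In this case, record the equation
$$D_E=\bigcup_a\Big(\{x\mapsto a\}\times\prod_{C'}D_{E(a,C')}\Big).\tag{1}$$
3. If some entry with empty $\alpha$ is unresolved, return $0$. Otherwise, let $D$ be the product of the relations $D_E$ over the entries with empty $\alpha$.
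4. Return $|D|$ if the $k$-profile of $D$ is contained in that of $R$, and return $0$ otherwise.

**Lemma 14.** *The number $\gamma(R)$ is computable in polynomial time. Let $R\subseteq Q\subseteq\Sigma^n$, where $Q$ is empty or a $k$-chain.*

1. *If $R$ and $Q$ have the same $2k$-profile, then $\gamma(R)=|Q|$.*
2. *If $\gamma(R)=|Q|$, then $R$ and $Q$ have the same $k$-profile.*

*Proof.* There are polynomially many entries. The relations $D_E$ are represented by the equations (1) and are never listed. In (1), the union is disjoint and the factors have disjoint sets of variables. So one pass through the equations, using sums and products, counts the members of $D$ that extend any given partial assignment. This yields $|D|$ and the $k$-profile of $D$ in polynomial time.

Both claims are trivial for $Q=\emptyset$, so let $Q\ne\emptyset$.

For claim 2, the value $\gamma(R)$ is positive, so the test in step 4 succeeded. As $R\subseteq Q$ and $Q$ is $k$-ary, this gives $D\subseteq Q$. Since $|D|=|Q|$, we have $D=Q$. Hence the $k$-profile of $Q$ is contained in that of $R$, and the reverse inclusion is clear.

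For claim 1, note that every decision of the procedure depends only on the $2k$-profile of $R$. Indeed, the profiles it consults involve the at most $k-1$ variables of some $\alpha$, possibly a variable $x$, and at most $k$ others. We may therefore assume that $R=Q$.

By Lemma 13, all relations $F_E$ and $F_E/(x\mapsto a)$ are then $k$-ary, and components are atoms. Moreover, $k$-ary relations on the same variables are equal if their $k$-profiles are. Induction on $|C|$ gives $D_E=F_E$ for every resolved entry. It remains to prove that the entries with empty $\alpha$ are resolved, for then $D=Q$.

Let $x_1,\dots,x_n$ be an ordering in which $Q$ is a $k$-chain. A *tail factor* is a prime factor of some $Q/\pi$, where $\pi$ assigns an initial segment $x_1,\dots,x_t$, with $0\le t\le n$. We make two observations.

(a) *Every tail factor equals $F_E$ for some entry $E$.* Let $\alpha$ be the restriction of $\pi$ to its last $\min(t,k-1)$ variables. No constraint involves both a variable before those of $\alpha$ and a variable after $x_t$. So $Q/\alpha$ is the product of a relation on the earlier variables and $Q/\pi$. Every prime factor of $Q/\pi$ is thus a prime factor of $Q/\alpha$.

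(b) *Let $F$ be a tail factor, let $x_r$ be its first variable, and let $a$ be a value of $x_r$ in $F$. Then the prime factors of $F/(x_r\mapsto a)$ are tail factors.* Write $Q/\pi=F\times F'$. Extend $\pi$ to a member of $Q$ with $x_r\mapsto a$, and let $\pi'$ be the restriction of this member to $x_1,\dots,x_r$. The only variable of $F$ assigned by $\pi'$ is $x_r$. Hence
$$Q/\pi'=F/(x_r\mapsto a)\times F'/\beta$$
for some $\beta$, and Lemma 13 applies.

By (a), (b) and induction on $|C|$, every entry $E$ for which $F_E$ is a tail factor is resolved. Taking $t=0$ shows that this includes the entries with empty $\alpha$. □

A few values of the census determine all the others. This is the classical counting argument for automata, as used by Stearns and Hunt [23].

**Lemma 15.** *Let $c$ be the census of a language accepted by a DFA with at most $s$ states. The equations*
$$c(n+s)=\sum_{i=0}^{s-1}\lambda_i\,c(n+i)\tag{2}$$
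*for $0\le n<s$ have a rational solution $(\lambda_i)$. Every solution satisfies (2) for all $n\ge0$. In particular, two such censuses which agree below $2s$ are equal.*

*Proof.* Apply the Cayley–Hamilton theorem to the matrix which counts transitions. It shows that $c$ satisfies a monic linear recurrence of order $s$, and this gives a solution. For any solution, the difference between the two sides of (2) satisfies that same monic recurrence and has $s$ initial zeros. So it vanishes identically. □

### 4.3 From Short Words to Long Words

Let $w$ be a word of length $n\ge1$. An *$h$-feature* of $w$ is a triple $(q,\tau,u)$ obtained as follows. Choose $q\le h^{k+1}$ and numbers $i_1,\dots,i_k,j_1,\dots,j_k\in[1,n]$. Let $\tau$ be the $(h,q)$-type of
$$(n,i_1,\dots,i_k,j_1,\dots,j_k),$$
and let $u=w_{j_1}\cdots w_{j_k}$. The numbers $i_t$ serve as guesses for the unknown values $\psi_n(j_t)$.

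The $h$-features of $w$ can be listed in time polynomial in $n+h$. The features of a language are those of its words. The features of a subset of $\Sigma^n$ depend only on its $k$-profile.

Our hypotheses will accept a word if all its features have been observed. This is the principle of Valiant's algorithm for $k$-CNF [26] and of Heinz's string extension learning [12]. The next two lemmas show that our features define the target, and that all of them occur in short words.

**Lemma 16.** *Let $L$ be a $(k,h,s)$-window language, let $\Psi$ have height at most $h$, and put $M=\Psi(L)$. If $|w|\ge k$ and every $h$-feature of $w$ is an $h$-feature of $M$, then $w\in M$.*

*Proof.* Every letter of $w$ occurs in a feature, so $w\in\Sigma^*$. Let $n=|w|$, and suppose that $w=\Psi(v)$ with $v\notin L$. Then there are consecutive positions $i_1,\dots,i_k$ such that $(n,i_1)\in B_u$, where $u=v_{i_1}\cdots v_{i_k}$. Put $j_t=\psi_n^{-1}(i_t)$, so that $u=w_{j_1}\cdots w_{j_k}$.

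The point $(n,i_1)$ lies in an $(h,q_0)$-cell contained in $B_u$. Each $(n,j_t,i_t)$ lies in an $(h,q_t)$-cell contained in the graph of $\Psi$. Here $q_0,\dots,q_k\le h$. Consider the feature of $w$ given by these positions and by $q=q_0q_1\cdots q_k$.

Some word $w'=\Psi(v')$ with $v'\in L$ has the same feature, say at $(n',i'_1,\dots,i'_k,j'_1,\dots,j'_k)$. Since the types are equal, the $i'_t$ are consecutive, $(n',i'_1)\in B_u$, and $\psi_{n'}(j'_t)=i'_t$. Thus $v'$ has the factor $u$ at a forbidden position, a contradiction. □

We use the following bound, which goes back to von zur Gathen and Sieveking; see [20, Theorem 17.1]. *If a system $A\eta\le b$ with integer coefficients in $d$ unknowns has an integer solution, then it has one whose entries have absolute value at most $(d+1)\Delta$. Here $\Delta$ is the largest absolute value of a subdeterminant of $[A\ b]$.*

**Lemma 17.** *There is an integer $e\ge2$, depending only on $k$, with the following property. Let $L$ be accepted by a DFA with at most $s$ states, let $h\ge\max(s,2)$, and let $\Psi$ have height at most $h$. Then every $h$-feature of $\Psi(L)$ occurs in a word of $\Psi(L)$ of length at most $h^e$.*

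*Proof.* We begin with a pumping observation. Suppose that the DFA has a path of length $g\ge2s^2$ between two states. Some state $\mu$ on this path lies on a loop of length $\delta$, with $1\le\delta\le s$. Along a path, record the current state, the length so far modulo $\delta$, and whether $\mu$ has been visited. There are at most $2s^2$ such records. So the two states are joined by a path through $\mu$ whose length is less than $2s^2$ and congruent to $g$ modulo $\delta$. Inserting the loop gives paths of every length $g'\ge2s^2$ with $g'\equiv g\pmod\delta$.

Now let $w=\Psi(v)$, with $v\in L$, have the feature $(q,\tau,u)$ at $(n,i_1,\dots,i_k,j_1,\dots,j_k)$. Put $y_t=\psi_n(j_t)$, so that $v_{y_t}=u_t$. Consider the point
$$\xi=(n,i_1,\dots,i_k,j_1,\dots,j_k,y_1,\dots,y_k)\in\mathbb Z^d,\qquad d=3k+1.$$
Removing the positions $y_t$ cuts $v$ into at most $k+1$ possibly empty *gaps*. Call a gap *long* if its length is at least $2s^2$. Let $m$ be the product of the following numbers:

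- the modulus $q$;
- for each $t$, the modulus $q_t\le h$ of an $(h,q_t)$-cell which contains $(n,j_t,y_t)$ and lies in the graph of $\Psi$;
- for each long gap, the number $\delta$ obtained from the accepting run on that gap.

Then $m\le h^{3k+2}$. Put $H=2h^2+1$, and let $\xi'$ be any point with the same $(H,m)$-type as $\xi$. We mark its coordinates with primes.

All the $i'_t,j'_t,y'_t$ lie in $[1,n']$. The $y'_t$ satisfy the same order relations and equalities as the $y_t$. Gaps which are not long keep their lengths. Long gaps remain long and keep their lengths modulo the respective $\delta$. By the pumping observation, we can refill the gaps and obtain a word $v'\in L$ of length $n'$ with $v'_{y'_t}=u_t$ for all $t$.

Equality of types also gives $\psi_{n'}(j'_t)=y'_t$, and it shows that $(n',i'_1,\dots,i'_k,j'_1,\dots,j'_k)$ has $(h,q)$-type $\tau$. So $\Psi(v')$ has the feature $(q,\tau,u)$.

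It remains to choose $\xi'$ small. Write $\xi'=\rho+m\eta$, where $\rho\in[0,m-1]^d$ is the vector of residues of $\xi$. The sign conditions become a system of weak integer inequalities in $\eta$. Its entries have absolute value at most $W=(d+2)Hm$, and $\xi$ provides an integer solution. By the quoted bound, there is an integer solution with
$$n'\le m+m\,(d+1)\,(d+1)!\,W^{d+1}.$$
The right-hand side is bounded by a polynomial in $h$ which depends only on $k$. Since $h\ge2$, it is at most $h^e$ for a suitable $e$. □

## 5 Putting the Parts Together

The learner receives a finite sample $S$ and a bound $s\ge\max(k,2)$ on the number of states. It receives nothing about $\Psi$, and no bound on heights.

A *candidate* is a pair consisting of a DFA and a family of permutations. The family is given by a number $p'$ and a list of $(p',q)$-cells, with $q\le p'$, whose union is its graph. Whether such a list defines a family of permutations is a sentence of Presburger arithmetic, and hence decidable. We fix an algorithm which enumerates all candidates.

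The learner works as follows.

1. Let $T$ be the maximum of $s^e$ and the lengths of the words in $S$. Compute $\gamma_n=\gamma(S[n])$ for $0\le n\le T$.
2. Solve (2) for $0\le n<s$, with $\gamma_n$ in place of $c(n)$. If there is no solution, output $S$ and stop.
3. Let $N\le T$ be maximal such that $\gamma_0,\dots,\gamma_N$ obey the recurrence found. Put $h=\lfloor N^{1/e}\rfloor$.
4. Let $K$ consist of the words of $S$ shorter than $k$, and of all words of length at least $k$ all of whose $h$-features are $h$-features of $S$.
5. Enumerate candidates for $N$ steps. A candidate $(A',\Psi')$ *passes* if $A'$ has at most $s$ states, $p'\le h$, and the language $M'=\Psi'(L(A'))$ satisfies two conditions:
   - $c_{M'}(n)=\gamma_n$ for all $n<2s$;
   - $M'[n]$ and $S[n]$ have the same $k$-profile for all $n\le N$.
6. Output the first candidate that passes. If there is none, output $K$, described by $h$, its short words and its list of features.

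Steps 1–4 already give a correct hypothesis from polynomial data. The candidates only serve to make the description itself converge.

**Theorem 18.** *Fix $k$. The above learner runs in time polynomial in $s$ and the size of $S$, and membership in its hypotheses is decidable in polynomial time. Let $L\subseteq\Sigma^*$ be a nonempty $(k,p,s)$-window language, and let $\Psi$ be any family of permutations of height at most $p$. Then:*

1. *$\Psi(L)$ has a characteristic sample of size polynomial in $p+s+|\Sigma|$.*
2. *The learner identifies $\Psi(L)$, and its final hypothesis does not depend on the text.*

*Proof.* Steps 1–4 take polynomial time, by Lemma 14 and Gaussian elimination. The candidates in step 5 have size at most $N$, so their permutations up to length $N$ can be tabulated in polynomial time. Their censuses and profiles are computed by counting the paths of $A'$ with at most $k$ prescribed letters. The claim about membership is immediate from the form of the hypotheses.

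*The sample.* Put $M=\Psi(L)$. We may assume that $p\ge s$.

If $L$ is finite, we may even assume that $p=s$. In that case all words of $L$ are shorter than $s$. So we can replace $\psi_n$ by the identity for $n>s$, and $B_u$ by $(B_u\cap[1,s]^2)\cup\{(n,i)\mid n>s\}$, without changing $L$ or $M$.

For each $n\le p^e$ and each member of the $2k$-profile of $M[n]$, put into $C$ one word of $M[n]$ which extends it. This takes at most $(n|\Sigma|+1)^{2k}$ words of length $n$. If $M$ is infinite, add one word of $M$ whose length lies between $p^e$ and $p^e+s$. Such a word exists by pumping. The size of $C$ is polynomial in $p+s+|\Sigma|$.

*Correctness of $K$.* Let $C\subseteq S\subseteq M$. In both the finite and the infinite case, $T\ge p^e\ge2s$. By Lemma 14(1), $\gamma_n=c_M(n)=c_L(n)$ for $n\le p^e$. By Lemma 15, step 2 finds a recurrence which holds for all of $c_M$. Consequently,
$$N\ge p^e,\qquad h\ge p,\qquad\gamma_n=c_M(n)\ \text{ for all }n\le N.$$
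Lemma 14(2) now gives the following, whatever further words $S$ contains:
$$S[n]\text{ and }M[n]\text{ have the same }k\text{-profile for all }n\le N.\tag{3}$$

Since $h^e\le N$, statement (3) and Lemma 17 show that $S$ has exactly the $h$-features of $M$. By Lemma 16, $K$ and $M$ agree on words of length at least $k$. For $n<k$, statement (3) says that $S[n]=M[n]$. Hence $K=M$.

*Correctness of a candidate that passes.* Apply Lemma 17 to $M'$. Every $h$-feature of $M'$ occurs at some length $n\le N$. It is therefore a feature of $S$, and so of $M$. By Lemma 16, the words of $M'$ of length at least $k$ belong to $M$. Its shorter words belong to $S$. Thus $M'\subseteq M$. The two censuses agree below $2s$, so they are equal by Lemma 15. Hence $M'=M$, which proves claim 1.

*Convergence.* The output depends only on $S$ and $s$. If $M$ is finite, then eventually $S=M$, and the output is constant and correct.

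Let $M$ be infinite. For every $N'$, the sample eventually contains $C$, all words of $M$ up to length $N'$, and a longer word. From then on, $N\ge N'$. So $N$ and $h$ tend to infinity.

Consider the first candidate which has at most $s$ states and describes $M$. One exists by assumption. It is eventually enumerated in step 5 and satisfies $p'\le h$. By (3), it then always passes. No earlier candidate passes once $C\subseteq S$. This proves claim 2. □

For the families of Definition 3, the bound $s$ need not be supplied.

**Corollary 19.** *Let $\mathcal L$ be $k$-TLSS or $\mathrm{CONTROL}(\mathcal G_{0,r},\ell\text{-TLSS})$, with $k$, or $r$ and $\ell$, fixed. A single polynomial-time learner, given only positive examples, identifies $\Psi(L)$ for all nonempty $L\in\mathcal L$ over all alphabets and all Presburger-definable $\Psi$. It has characteristic samples of size polynomial in the size of the alphabet and the height of $\Psi$.*

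*Proof.* Let $\Sigma$ be the set of letters that occur in $L$. By Example 12, $L$ is a $(k,k,s)$-window language with $s=(|\Sigma|+2)^k$, where $k=r\ell$ in the second case. Each letter of $\Sigma$ occurs in a word of $L$ of length less than $2s$, and hence in the sample $C$ constructed above. So the learner may compute $s$ from the letters of $S$. □

By Example 10, this covers the parallel grammars of [9] with $k$-testable control on the generated sequence of letters, when both the order $m$ and the direction vector are unknown. The amount of data is polynomial in $m$.

## 6 Limits of the Method

### 6.1 Identifiability Is Not Enough

The theorem of [9] only assumes that $\mathcal L$ is efficiently identifiable. Under that assumption alone, the transfer can fail as soon as there are two possible permutation families.

A language is *0-reversible* if it is accepted by a DFA with one final state in which every letter acts injectively. These languages are identifiable in polynomial time [3].

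**Theorem 20.** *Let $\mathcal L$ be the family of nonempty 0-reversible languages over $\{a,b,c\}$, and let $\Psi$ be as in Example 4. Then $\mathcal L\cup\Psi(\mathcal L)$ is not identifiable.*

*Proof.* The language $(ab)^*c$ is 0-reversible, so $M=\{a^mcb^m\mid m\ge0\}$ belongs to $\Psi(\mathcal L)$.

Each $M_N=\{a^mcb^m\mid m\le N\}$ is also 0-reversible. Take states $x_0,\dots,x_N,y_0,\dots,y_N$, with initial state $x_0$, final state $y_0$, and transitions
$$x_m\xrightarrow{a}x_{m+1},\qquad x_m\xrightarrow{c}y_m,\qquad y_{m+1}\xrightarrow{b}y_m.$$
Every finite subset of $M$ lies in some $M_N\subsetneq M$. So $M$ has no tell-tale. □

Similarly, the bound $s$ cannot be omitted from Theorem 18. The languages $a^*$ and $\{a^n\mid n\le N\}$ are all window languages with $k=1$, and $a^*$ has no tell-tale among them.

### 6.2 Lower Bounds on the Data

Theorem 18 restricts both the language and the permutations. Neither restriction can be removed, even if the learner knows $L$.

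**Theorem 21.**

1. *Let $L=\{a,b\}^*\setminus(ab)^*$ and $m\ge1$. For every learner, there is a family $\Psi$ of height at most $2m$ such that $\Psi(L)$ has no characteristic sample with fewer than $\frac12\big(\binom{2m}{m}-1\big)$ words.*
2. *Let $L=a^*b$. No learner has, for all uniformly polynomial-time computable $\Psi$, characteristic samples for $\Psi(L)$ whose size is bounded by a computable function of the length of a program for $\Psi$.*

*Proof.* We use the standard observation (see [13]) that the characteristic samples of two different languages cannot both lie in the intersection of these languages. Otherwise, the output on the union of the samples would describe both.

1\. For each word $x$ with $m$ letters $a$ and $m$ letters $b$, choose a family $\Psi_x$ which maps $(ab)^m$ to $x$ and is the identity at all other lengths. Its height is at most $2m$, by Example 10. Suppose that each $\Psi_x(L)$ has a characteristic sample $C_x$.

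For $x\ne y$, the languages $\Psi_x(L)$ and $\Psi_y(L)$ differ only in the words $x$ and $y$. Hence $y\in C_x$ or $x\in C_y$. Averaging over all pairs gives the bound.

2\. For a Turing machine $Z$, let $\Psi_Z$ reverse the words of length $n$ if $Z$ halts on the empty input within $\log_2n$ steps, and fix them otherwise. This family is uniformly polynomial-time computable, and a program for it can be computed from $Z$. We have $\Psi_Z(L)\ne L$ iff $Z$ halts.

If the two languages differ, then they differ on a word in one of their characteristic samples. A computable bound on these samples would therefore decide the halting problem. □

## 7 Conclusions

The permutation family in the method of Fernau and Sempere need not be known in advance. We proved this

1. for all indexed families of finite elasticity and all polynomial-time permutation families, with polynomial time per hypothesis, and
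2. for window languages with a given state bound and all Presburger-definable permutation families, with polynomial time and polynomial data.

Both proofs rest on the fact that permutations preserve the census. Once the census has been learned, it rules out overly general hypotheses, which positive examples alone cannot do.

The exponents in Theorem 18 are large, and we have not tried to optimize them. Also, the hypothesis obtained from polynomial data may be a list of features. For infinite targets, an automaton and a permutation family are obtained in the limit, and we do not know whether they can be found with polynomial time and data. Finally, Theorems 18 and 21 leave open exactly which regular languages can be learned from polynomial data under unknown permutations of finite height. Languages defined by string kernels [5] would be a natural next case to examine.
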